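# When does the Jacobian rank give the dimension of an amortized search space?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization can be run on the image of an amortized map, which sends $p$ simulator parameters to a design. The regret depends on the dimension of this image, which in practice is read off the Jacobian of the map. We ask when this reading is valid. For maps of smoothness $s$ whose Jacobian has rank at most $r$ everywhere, we show that the worst-case dimension is
$$\max\Big\{r,\ r-1+\frac{p-r+1}{s}\Big\},$$
capped by the dimension of the design space. Below that cap, the rank is the right dimension exactly when $s\ge p-r+1$. This improves on Yomdin's quantitative Sard theorem, whose exponent never reaches $r<p$ at finite smoothness. More generally, given bounds on all singular values of the Jacobian, we bound the covering numbers of the image at every scale, its Matérn information gain, and its minimax simple regret. These bounds are sharp up to constants when the design dimension exceeds $p$, and they need no manifold or eigenfunction assumption. They also show that a single small singular value can make the search behave as if it were $p$-dimensional over a whole range of budgets.

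## 1 Introduction

Let $U$ be an expensive black-box function of a design $\mathbf x\in\mathbb R^D$. Bayesian optimization on amortized search space (BOASS; Fauvel et al., 2026) first learns a map $\mathcal E$ from simulator parameters $\phi\in\Phi=[0,1]^p$ to simulator-optimal designs. It then uses noisy evaluations to solve
$$\max_{\mathbf x\in\mathcal M}U(\mathbf x),\qquad \mathcal M=\mathcal E(\Phi),$$
with a Matérn-$\nu$ kernel pulled back through $\mathcal E$.

Fauvel et al. justify this restriction in two steps. In their theory, $\mathcal M$ is a smooth $\rho$-dimensional manifold without boundary on which the kernel has uniformly bounded eigenfunctions, and the online regret is $\widetilde O(n^{-\nu/(2\nu+\rho)})$. In their application, they estimate $\rho$ by counting the non-negligible singular values of the Jacobian $J_{\mathcal E}$. They leave open what can be proved from such local information.

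We ask how hard the search can be for a given Jacobian spectrum. The difficulty is that the rank may drop at some points, and the image may branch there. With enough branching, a map of rank one fills a square (Kaufman, 1979). Smoothness limits the branching, and we determine by how much.

We make three contributions:

- We find the largest covering number of $\mathcal M$ allowed by the Jacobian spectrum and the smoothness of $\mathcal E$, at every scale and up to constants when $D>p$.
- We deduce the corresponding worst-case information gain and minimax simple regret, without logarithmic factors.
- We show that rank $r<D$ guarantees the $r$-dimensional rates if and only if $s\ge p-r+1$, endpoint included, and we find the exact exponent below this threshold.

Section 2 reviews earlier work and Section 3 defines the setting. Section 4 states the results, Sections 5 and 6 apply them, and Section 7 discusses their limits. The proofs are in the appendices.

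## 2 Related Work

**Information gain and intrinsic dimension.** Janz et al. (2026) determine the order of the Matérn information gain on cubes, using approximation theory in place of eigenfunction bounds. Takhanov (2026) bounds kernel widths through the Minkowski dimension of the domain. These works, like the manifold rate of Fauvel et al., take the dimension of the domain as given, whereas we derive it from the map. Our passage from covering numbers to regret uses known tools: local polynomial approximation in the spirit of Janz et al., median elimination (Even-Dar et al., 2006), and bump-function lower bounds (Scarlett et al., 2017). Jacobian spectra are also used to estimate the dimension of generative models (Feiszli, 2017).

**Images of maps of low rank.** The closest result is the quantitative Sard theorem (Yomdin, 1983; Yomdin and Comte, 2004). In the notation of Section 3, it covers the image of the set where $\sigma_i(J_{\mathcal E})\le\lambda_i$ for all $i$ by
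$$C\sum_{i=0}^p\frac{\lambda_1\cdots\lambda_i}{\varepsilon^i}\Big(\frac R\varepsilon\Big)^{(p-i)/s}$$
balls of radius $\varepsilon$. For rank $r$, the exponent is $r+(p-r)/s$. We improve it by using that our bounds hold on the whole domain.

For *Hausdorff* dimension, our exponent already follows from the Sard theorems of Federer (1969, 3.4.3) and Moreira (2001). One applies them where the rank is below $r$, and covers the rest of the image by countably many $r$-manifolds. A countable cover, however, controls neither covering numbers nor regret.

**Multiscale methods.** The rank-one case is close to estimates on the oscillation of scalar functions by Kronrod (1950) and Vitushkin (1955). Yomdin (1985) and Buhovsky et al. (2022) bound the topology of fibers and sublevel sets by polynomial approximation on cubes, which we also use. Stopping times with a packing condition are standard in quantitative geometry (see David and Schul, 2020). Our lower bounds are a finite-scale version of Kaufman's nested-cube construction.

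## 3 Amortized maps with bounded Jacobian spectrum

Fix $s\ge1$ and write $s=m+\alpha$, with $m$ an integer and $0<\alpha\le1$. Let $[\mathcal E]_s$ be the $\alpha$-Hölder seminorm of the $m$-th derivative of $\mathcal E$, in operator norm. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. Given $R\ge1$ and $1=\lambda_1\ge\dots\ge\lambda_p\ge\lambda_{p+1}=0$, let $\mathcal F$ be the class of maps $\mathcal E:\Phi\to\mathbb R^D$ such that:

- **(A1)** $\mathcal E$ is $C^1$ and $[\mathcal E]_s\le R$;
- **(A2)** $\sigma_i(J_{\mathcal E}(\phi))\le\lambda_i$ for all $i$ and all $\phi\in\Phi$.

Every such map is the exact optimizer of a simulator objective, namely $|\mathbf x-\mathcal E(\phi)|^2$.

**Covering profile.** Let $N(Y,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ covering $Y$. For $0<\varepsilon\le1$, define
$$
T_\varepsilon(j,h)=\frac{\lambda_1\cdots\lambda_{j-1}\,h}{\varepsilon^{j}}\min\Big\{\frac{\lambda_j}{h},\Big(\frac Rh\Big)^{1/s}\Big\}^{p-j+1},
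\qquad
\mathcal N(\varepsilon)=\max_{\substack{1\le j\le p\\ \varepsilon\le h\le\lambda_j}}T_\varepsilon(j,h).\tag{1}
$$
The term $T_\varepsilon(j,h)$ describes a map that is linear in $j-1$ parameters and uses the others to draw a tree with terminal branches of length $h$. The last factor counts these branches.

Taking $h=\lambda_j$ shows that $\mathcal N(\varepsilon)\ge\prod_i\max(1,\lambda_i/\varepsilon)$. An index $j$ becomes admissible at $\varepsilon=\lambda_j$, where its term equals this product, so $\mathcal N$ is continuous. Moreover $\mathcal N(1)=1$, and $\varepsilon\mathcal N(\varepsilon)$ is nonincreasing. Hence, for $\nu>0$ and each $n\ge1$, there is a unique $\varepsilon_n\in(0,1]$ with
$$\mathcal N(\varepsilon_n)=n\,\varepsilon_n^{2\nu}.\tag{2}$$

**Online optimization.** Let $k_{\mathcal D}$ be a fixed Matérn-$\nu$ kernel on $\mathbb R^D$, with reproducing kernel Hilbert space $\mathcal H$. Observations carry independent Gaussian noise of variance $\sigma_{\rm obs}^2>0$. For a nonempty compact set $\mathcal M$, put
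$$
\gamma_n(\mathcal M)=\max_{\mathbf x_1,\dots,\mathbf x_n\in\mathcal M}\tfrac12\log\det\big(I+\sigma_{\rm obs}^{-2}[k_{\mathcal D}(\mathbf x_i,\mathbf x_j)]_{i,j}\big),
$$
$$
\mathrm{Reg}_n(\mathcal M)=\inf\ \sup_{\|U\|_{\mathcal H}\le1}\mathbb E\Big[\max_{\mathcal M}U-U(\widehat{\mathbf x}_n)\Big].
$$
The infimum is over algorithms that make $n$ adaptive queries in $\mathcal M$ and report $\widehat{\mathbf x}_n\in\mathcal M$. When $\mathcal M=\mathcal E(\Phi)$, the quantity $\gamma_n(\mathcal M)$ is also the information gain of the pullback kernel (Fauvel et al., 2026, Lemma 1).

Constants $c,C>0$ depend only on $(p,D,s)$ and, in statistical statements, on the kernel and the noise. They do not depend on $\lambda$, $R$, $\varepsilon$ or $n$.

## 4 Regret analysis under a bounded Jacobian spectrum

Our main result is geometric.

**Proposition 1.** *For every $\mathcal E\in\mathcal F$ and $0<\varepsilon\le1$,*
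$$N(\mathcal E(\Phi),\varepsilon)\le C\,\mathcal N(\varepsilon).$$
*If $D>p$, then for each $\varepsilon$ some $C^\infty$ map in $\mathcal F$ satisfies $N(\mathcal E(\Phi),\varepsilon)\ge c\,\mathcal N(\varepsilon)$.*

Appendices A and B contain the proof. For the upper bound, we slide each point of a cube along an approximate fiber of $\mathcal E$ until it reaches one of two sets. The first set has dimension $r$, and its image can be covered immediately, even at scales far below the error of the Taylor polynomial. The image of the second set is nearly $(r-1)$-dimensional. Only this exceptional part is passed to smaller cubes. Each cube that covers something new also removes a fixed fraction of its volume from the recursion, which avoids a logarithmic loss.

The next proposition gives the statistical consequences. It allows a uniform amortization error of $\varepsilon_n$, so the learned network need not be smooth itself.

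**Proposition 2.** *Let $\mathcal E\in\mathcal F$, and let $\mathcal M$ be a nonempty compact subset of the closed $\varepsilon_n$-neighborhood of $\mathcal E(\Phi)$. Then*
$$\gamma_n(\mathcal M)\le C\,n\varepsilon_n^{2\nu},\qquad \mathrm{Reg}_n(\mathcal M)\le C\,\varepsilon_n^{\nu}.$$
*If $D>p$, then for each $n$ the image of some $C^\infty$ map in $\mathcal F$ attains both bounds up to constants.*

This is proved in Appendix C. For maps of low rank, the rates are explicit and sharp in every design dimension.

**Proposition 3.** *Let $1\le r\le\min(p,D)$, $R=1$, $\lambda_1=\dots=\lambda_r=1$ and $\lambda_{r+1}=0$. Put*
$$\rho_0=\max\Big\{r,\ r-1+\frac{p-r+1}{s}\Big\},\qquad \rho=\min\{\rho_0,D\}.$$
*Then the image $\mathcal M$ of every map in $\mathcal F$ satisfies*
$$N(\mathcal M,\varepsilon)\le C\varepsilon^{-\rho},\qquad\gamma_n(\mathcal M)\le Cn^{\frac{\rho}{2\nu+\rho}},\qquad \mathrm{Reg}_n(\mathcal M)\le Cn^{-\frac{\nu}{2\nu+\rho}}.$$
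*Unless $\rho_0=D>r$, the suprema over $\mathcal F$ have exactly these orders. In every case, one fixed map attains all three bounds, for all small $\varepsilon$ and large $n$, up to powers of logarithms.*

See Appendix D for the proof. For $r<D$, we have $\rho=r$ exactly when $s\ge p-r+1$. This is also the smoothness required by Sard's theorem for maps $\mathbb R^p\to\mathbb R^r$ (Bates, 1993).

The information gain bounds also apply in the Bayesian setting. Under their assumptions A3–A5, Fauvel et al. bound the online regret of GP-UCB by $\widetilde O(\sqrt{\gamma_n/n})$. By Proposition 2 this is $\widetilde O(\varepsilon_n^\nu)$, with our (A1)–(A2) replacing their manifold and eigenfunction assumptions.

## 5 Synthetic examples

Take $R=1$, $r<p<D$ and $s\ge p-r+1$. Suppose that $\lambda_1=\dots=\lambda_r=1$ and $\lambda_{r+1}=\eta\in(0,1)$.

**A spectral gap.** For $\varepsilon\ge\eta$, equation (1) gives $\mathcal N(\varepsilon)=\varepsilon^{-r}$. The worst-case regret therefore has the $r$-dimensional order $n^{-\nu/(2\nu+r)}$ for all $n\le\eta^{-(2\nu+r)}$. In this range, discarding the small singular values is justified.

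**One small singular value.** Suppose also that $\lambda_{r+2}=0$. For a linear map, the exponent would change from $r$ to $r+1$ at scale $\eta$. In (1), however, the term $j=r+1$ is maximized at $h=\max\{\varepsilon,\eta^{s/(s-1)}\}$, which gives
$$
\mathcal N(\varepsilon)=\begin{cases}
\varepsilon^{-r},&\eta\le\varepsilon\le1,\\
\eta^{p-r}\,\varepsilon^{-p},&\eta^{s/(s-1)}\le\varepsilon\le\eta,\\
\eta^{(s-p+r)/(s-1)}\,\varepsilon^{-(r+1)},&\varepsilon\le\eta^{s/(s-1)}.
\end{cases}
$$
As the budget grows, the dimension in the worst-case regret exponent rises from $r$ to $p$ before settling at $r+1$. In the middle range, the regret has order $(\eta^{p-r}/n)^{\nu/(2\nu+p)}$. This is the rate of a linear map whose $p-r$ remaining singular values *all* equal $\eta$.

## 6 Use-case: the Levodopa dosing map

The application of Fauvel et al. has $p=14$, $D=13$ and $\nu=5/2$. They report median ratios $\sigma_i/\sigma_1$ of $0.13$, $1.1\cdot10^{-2}$ and $4.2\cdot10^{-4}$ for $i=2,3,4$. Table 1 shows what would follow if the rank were at most $3$ everywhere.

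**Table 1.** Worst case for $p=14$, $D=13$, $r=3$ and $\nu=5/2$.

| Smoothness $s$ | 1 | 2 | 4 | 12 |
|---|---|---|---|---|
| Dimension from Yomdin's bound, capped at $D$ | 13 | 8.5 | 5.75 | 3.92 |
| Sharp dimension $\rho$ | 13 | 8 | 5 | 3 |
| Regret exponent $\nu/(2\nu+\rho)$ | 0.14 | 0.19 | 0.25 | 0.31 |

With a bound on first derivatives alone, rank $3$ guarantees no improvement in the exponent over searching all $13$ coordinates. Fauvel et al. also observe that the exact optimizer depends on only seven combinations of the parameters. Working with these seven lowers the smoothness needed for $\rho=3$ from $12$ to $5$.

Their ReLU network is not $C^1$, so our bounds apply to it only through its distance to a smoother map. The table describes what a rank test can certify. It does not show that the trained network is a hard instance.

## 7 Discussion

The Jacobian spectrum determines the worst-case difficulty of an amortized search space once it is combined with the smoothness of the map and the number of parameters. Parameters that are locally redundant still matter, because they provide room for the image to branch.

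The results have four limitations. First, (A2) is a uniform bound, which Jacobians at sampled points do not certify by themselves. Second, we have not estimated the constants, so we make no numerical claim for budgets of a few tens of evaluations. Third, for general spectra with $D\le p$, we prove only the upper bounds. Finally, the regret lower bounds are minimax over a ball of $\mathcal H$, and regret averaged over a Gaussian process prior may be smaller.

## AI use statement

This paper, including its proofs, was produced by an AI model. It reports no new experiments.

## Appendix A. Upper bound on the covering number

We use freely that a covering number changes by at most a constant factor when the radius is multiplied by a constant, or when the set is thickened by a constant multiple of the radius.

### A.1 Semialgebraic sets

Call a set *tame* if it is a Boolean combination of polynomial inequalities whose number, degrees and number of variables are bounded in terms of $(p,D,s)$. The coefficients are unrestricted. A map is tame if its graph is. We use the following standard facts (van den Dries, 1998; Yomdin and Comte, 2004).

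- **(S1)** A set defined from tame sets by a first-order formula of bounded length is tame. This includes images, closures, tangent bundles of tame $C^1$ submanifolds, and conditions on singular values.
- **(S2)** A tame set has at most $C$ connected components, and is a disjoint union of at most $C$ tame $C^1$ submanifolds.
- **(S3)** A tame map does not raise dimension and has a tame right inverse on its image. A nonempty tame set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$. A tame set with empty relative interior in a tame $d$-manifold has dimension less than $d$.
- **(S4)** A tame subset of $[0,1]^p$ of dimension at most $i$ has $i$-dimensional Hausdorff measure at most $C$.

The next two lemmas are forms of estimates due to Vitushkin and Yomdin. We prove the versions we need. Write $\pi_I$ for the projection onto the coordinates in $I$.

**Lemma 1.** *A bounded tame set $Y\subset\mathbb R^l$ satisfies*
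$$N(Y,t)\le C\sum_{I\subset\{1,\dots,l\}}t^{-|I|}\operatorname{vol}_{|I|}(\pi_IY),$$
*where the term $I=\emptyset$ is $1$. In particular, if $\dim Y\le d$ and $\operatorname{diam}Y\le C$, then $N(Y,t)\le Ct^{-d}$ for $t\le1$.*

*Proof.* By (S3), we may assume that $Y$ is closed. Take a grid of mesh $t$ with a uniformly random shift. For each closed cell meeting $Y$, choose a face of least dimension meeting $Y$, possibly the cell itself. The relative boundary of this face misses $Y$. Its relative interior therefore contains a component of $Y\cap V$, where $V$ is the affine hull of the face.

By (S2), at most $C$ chosen faces have the same hull $V$, and each face belongs to at most $2^l$ cells. Each $V$ has the form $\pi_I^{-1}(y)$ for a point $y$ of the projected grid. The expected number of such points in $\pi_IY$ is $t^{-|I|}\operatorname{vol}_{|I|}(\pi_IY)$. ∎

For a polynomial map $P$ and a $C^1$ submanifold $S$, write $\sigma_i^S(x)=\sigma_i(J_P(x)|_{T_xS})$.

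**Lemma 2.** *Let $Q=[0,1]^p$, and let $P:Q\to\mathbb R^D$ be a polynomial map of degree less than $s$.*

1. *For every tame $C^1$ submanifold $S\subset Q$,*
$$N(P(S),1)\le C\Big(1+\sum_{i=1}^p\sup_S\sigma_1^S\cdots\sigma_i^S\Big).$$
2. *For every dyadic subcube $Q'$ of side $2^{-b}$, we have $N(P(Q),1)\le C_b\,N(P(Q'),1)$.*

*Proof.* Let $|I|=i\ge1$. By (S3), some tame set $Z\subset S$ of dimension at most $i$ is mapped by $\pi_IP$ onto $\pi_IP(S)$. Split $Z$ into $C^1$ submanifolds. Their tangent spaces lie in those of $S$, so the area formula and (S4) give
$$\operatorname{vol}_i(\pi_IP(S))\le C\sup_S\sigma^S_1\cdots\sigma^S_i.$$
Lemma 1 now proves part 1.

For part 2, let $\mu$ be a minor of $J_P$, with rows $I$ and columns $I'$. Slice $Q'$ by fixing the coordinates outside $I'$. Within a slice, a point where $\mu\ne0$ is isolated in its fiber under $\pi_IP$. By (S2), each fiber has at most $C$ such points. The area formula gives
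$$\int_{\rm slice}|\mu|\le C\operatorname{vol}_{|I|}(\pi_IP(Q'))\le C\,N(P(Q'),1).$$
Integrate over the slices. Since all norms on polynomials of bounded degree are equivalent, $\sup_Q|\mu|\le C_bN(P(Q'),1)$. Finally, $\sigma_1\cdots\sigma_i$ is at most $C$ times the largest absolute minor of order $i$. Applying part 1 to the interior of $Q$ proves the claim. ∎

### A.2 Decomposition of one cube

**Lemma 3.** *There is an integer $b=b(p,D,s)\ge1$ with the following property. Let $Q=[0,1]^p$ and $1\le r\le p$. Let $F:Q\to\mathbb R^D$ be $C^1$, and let $P$ be a polynomial map of degree less than $s$. Suppose that, on $Q$,*
$$|F-P|\le1,\qquad\|J_F-J_P\|\le1,\qquad\sigma_i(J_F)\le L_i\ \ (i\le r),\qquad\sigma_{r+1}(J_F)\le\eta,$$
*where $L_1,\dots,L_r\ge1\ge\eta>0$. Then there is a set $A\subset Q$ such that:*

- *(a) $N(F(Q),1)\le CL_1\cdots L_r$;*
- *(b) $N(F(A),1)\le CL_1\cdots L_{r-1}$;*
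- *(c) $N(F(Q\setminus A)\cap B,\eta)\le C\eta^{-r}$ for every unit ball $B$;*
- *(d) either $A=Q$, or $A$ misses a closed dyadic subcube of side $2^{-b}$.*

*Proof.* On any subspace, the singular values of $J_F$ and $J_P$ differ by at most $1$. Thus $\sigma_i(J_P)\le2L_i$ for $i\le r$, and $\sigma_{r+1}(J_P)\le2$. Lemma 2 gives (a).

*Step 1: sliding to the frontier.* Call a tame $C^1$ submanifold $S\subset Q$ *degenerate* if $\sigma_r^S\le13$ on $S$. Call it *sliding* if there is a unit vector $v$ such that, at every $y\in S$,
$$\sigma_r^S(y)>13,\quad\text{and some unit }u\in T_yS\text{ has }|J_P(y)u|\le2\text{ and }|u-v|\le\tfrac14.\tag{3}$$
We claim that if $S$ is sliding and $x\in S$, then
$$|F(y)-F(x)|\le3\sqrt p\,\eta\quad\text{for some }y\in\overline S\setminus S.\tag{4}$$

In the manner of Ekeland (1974), let $y$ minimize
$$\Psi(y)=|F(y)-F(x)|-3\eta\langle v,y-x\rangle$$
over the compact set $\overline S$. Suppose that $y\in S$. Put $\Lambda=J_F(y)|_{T_yS}$ and take $u$ from (3). Write $u=u_1+u_2$, where $u_1$ is the projection of $u$ onto the span of the first $r$ right singular vectors of $\Lambda$.

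Since $\sigma_r(\Lambda)\ge12$ and $|\Lambda u|\le3$, we have $|u_1|\le\frac14$. Hence $\langle v,u_2\rangle\ge\frac12$. Also $|\Lambda u_2|\le\sigma_{r+1}(\Lambda)\le\eta$. Along a curve in $S$ leaving $y$ with velocity $u_2$, the upper right derivative of $\Psi$ is at most $\eta-\frac32\eta<0$. This contradicts minimality. So $y\notin S$, and $\Psi(y)\le\Psi(x)=0$ gives (4).

*Step 2: descent in dimension.* We construct tame sets $Y_p=Q,Y_{p-1},\dots,Y_r$ in $Q$ with $\dim Y_d\le d$. Given $Y_d$ with $d>r$, split it into submanifolds by (S2), and let $S$ be a piece of dimension $d$.

Because $\sigma_{r+1}(J_P)\le2$, every tangent space of $S$ contains a unit vector $u$ with $|J_Pu|\le2$. Fix a finite $\frac14$-net of the unit sphere. Then $S$ is covered by the tame set $\{\sigma_r^S\le13\}$ together with the tame sets on which (3) holds, one for each $v$ in the net. The interiors of these sets relative to $S$ are degenerate or sliding submanifolds. By (S3), the rest of $S$ has dimension less than $d$.

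Let $Y_{d-1}$ be the union of these remainders, the pieces of $Y_d$ of dimension less than $d$, and the frontiers of the sliding submanifolds. It is tame and has dimension less than $d$.

Put $Z=Y_r$. Let $W$ be the union of the degenerate submanifolds from all stages, of which there are at most $C$. Applying (4) at most $p$ times shows that every $x\in Q$ has a point
$$y\in Z\cup W\quad\text{with}\quad|F(y)-F(x)|\le3p^{3/2}\eta.\tag{5}$$

*Step 3: the exceptional set.* Define the tame set
$$A_0=\{x\in Q:\ |P(x)-P(y)|\le3p^{3/2}+2\text{ for some }y\in W\}.$$
On a degenerate submanifold, $\sigma_i^S\le2L_i$ for $i<r$ and $\sigma_i^S\le13$ for $i\ge r$. Lemma 2 bounds the covering number of $P(W)$, and thickening gives
$$N(P(A_0),1)\le CL_1\cdots L_{r-1}.\tag{6}$$
Thus $A_0$ satisfies (b).

If $x\notin A_0$, the point $y$ in (5) cannot lie in $W$, so it lies in $Z$. If moreover $F(x)$ lies in the unit ball with center $z$, then $(y,P(y))$ belongs to
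$$\Gamma=\{(y,P(y)):\ y\in Z,\ |P(y)-z|\le3p^{3/2}+2\}.$$
The set $\Gamma$ is tame, of dimension at most $r$ and diameter at most $C$. Lemma 1 gives $N(\Gamma,\eta)\le C\eta^{-r}$. Since $F-P$ is $1$-Lipschitz on $Q$, the value $F(y)$ is a $2$-Lipschitz function of $(y,P(y))$. Together with (5), this shows that $A_0$ satisfies (c).

*Step 4: a hole.* By (S3), the boundary of $A_0$ has dimension less than $p$. By Lemma 1, it meets at most $C2^{b(p-1)}$ of the $2^{bp}$ closed dyadic subcubes of side $2^{-b}$. Fix $b$ large enough that some such cube $Q'$ misses this boundary. Then $Q'$ is either disjoint from $A_0$ or contained in it.

In the first case, take $A=A_0$. In the second, Lemma 2 and (6) give $N(P(Q),1)\le CL_1\cdots L_{r-1}$. We then take $A=Q$, for which (b) holds and (c) is vacuous. ∎

### A.3 Summation over scales

*Proof of the upper bound in Proposition 1.* Multiplying $R$ by $K\ge1$ multiplies $\mathcal N$ by at most $K^{p/s}$. After enlarging $R$ by a bounded factor, we may therefore assume two things. First, on each cube of side $\delta$ in $\Phi$, a Taylor polynomial of degree less than $s$ approximates $\mathcal E$ within $R\delta^s$, and its Jacobian approximates $J_{\mathcal E}$ within $R\delta^{s-1}$. Second, $\delta_0=(\varepsilon/R)^{1/s}\le1$ is a power of $2$.

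Let $r$ be the number of indices $i$ with $\lambda_i\delta_0\ge\varepsilon$. If $r=0$, then $T_\varepsilon(1,\varepsilon)=\varepsilon^{-p}$, and the bound holds because $\mathcal E$ is $1$-Lipschitz. Assume that $r\ge1$. Let $\delta_*$ be the largest $\delta\le1$ satisfying
$$\lambda_{r+1}\delta\le\varepsilon,\qquad R\delta^s\le\lambda_r\delta.\tag{7}$$
Then $\delta_*\ge\delta_0$, and (7) holds throughout $[\delta_0,\delta_*]$. Let $\delta_1$ be the largest power of $2$ not exceeding $\delta_*$.

We consider the closed dyadic cubes of side $\delta\in[\delta_0,\delta_1]$. Call those of side $\delta_1$ *top* cubes and those of side $\delta_0$ *bottom* cubes. On a cube $Q=\phi_Q+\delta[0,1]^p$, put $t=R\delta^s\ge\varepsilon$. By (7), Lemma 3 applies to $F(x)=\mathcal E(\phi_Q+\delta x)/t$, with $L_i=\lambda_i\delta/t$ and $\eta=\varepsilon/t$. Let $A_Q\subset Q$ be the resulting set, in the original coordinates.

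Let $X_Q$ be the intersection of $Q$ with the sets $A_{Q'}$ of all its strict ancestors $Q'$. For a top cube, $X_Q=Q$. Following a point down a chain of cubes containing it gives
$$\Phi=\bigcup_Q(X_Q\setminus A_Q)\ \cup\bigcup_{Q\text{ bottom}}A_Q.\tag{8}$$
We show that the image of each set in (8) is covered by $C|Q|\,\mathcal N(\varepsilon)$ balls of radius $\varepsilon$, where $|Q|=\delta^p$.

*Cubes below the top.* Part (b) for the parent of $Q$ covers $\mathcal E(X_Q)$ by $C\prod_{i<r}(\lambda_i\delta/t)$ balls of radius $t$. Apply part (c) for $Q$ in each ball. This gives
$$N(\mathcal E(X_Q\setminus A_Q),\varepsilon)\le C\Big(\frac t\varepsilon\Big)^r\prod_{i<r}\frac{\lambda_i\delta}{t}=C\,\delta^p\,T_\varepsilon(r,t).\tag{9}$$
Here $\varepsilon\le t\le\lambda_r\delta$, so the pair $(r,t)$ is admissible in (1), and the minimum there equals $1/\delta$.

*Bottom cubes.* Here $t=\varepsilon$, and part (b) bounds $N(\mathcal E(A_Q),\varepsilon)$ by the right side of (9).

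*Top cubes.* Parts (a) and (c) give
$$N(\mathcal E(Q\setminus A_Q),\varepsilon)\le C\prod_{i\le r}\frac{\lambda_i\delta_1}{\varepsilon}\le C\,\delta_1^p\cdot\frac{\lambda_1\cdots\lambda_r}{\varepsilon^r\,\delta_*^{\,p-r}}.$$
One of the three constraints defining $\delta_*$ is an equality. The last fraction accordingly equals

- $T_\varepsilon(r,\lambda_r)$ if $\delta_*=1$;
- $T_\varepsilon(r,\lambda_r\delta_*)$ if $R\delta_*^s=\lambda_r\delta_*$;
- $T_\varepsilon(r+1,\varepsilon)$ if $\lambda_{r+1}\delta_*=\varepsilon$.

In each case the pair is admissible, so the fraction is at most $\mathcal N(\varepsilon)$.

*Packing.* Call $Q$ *active* if $X_Q\setminus A_Q\ne\emptyset$. By part (d), an active cube has a dyadic subcube $H_Q$ of relative side $2^{-b}$ that misses $A_Q$. No cube $Q'\subset H_Q$ is active, since $X_{Q'}\subset Q'\cap A_Q=\emptyset$.

Suppose that a point on no dyadic hyperplane lies in the holes $H_Q$ of two active cubes. Their generations must then differ by less than $b$, as otherwise the smaller cube would lie in the hole of the larger. Such a point thus lies in at most $b$ holes, and
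$$\sum_{Q\text{ active}}|Q|=2^{bp}\sum_{Q\text{ active}}|H_Q|\le b\,2^{bp}.$$
The bottom cubes have total volume $1$. Summing over (8) completes the proof. ∎

## Appendix B. Lower bound on the covering number

**Lemma 4.** *Let $1\le q\le p$, $1\le d\le D$ and $M\ge0$ be integers. Let $h>0$ and $0<\lambda\le1\le R$. For $0\le m\le M$, put*
$$a_m=h\,2^{(M-m)q/d},\qquad g_m=\max\{a_m/\lambda,\ (a_m/R)^{1/s}\}.$$
*Suppose that $\sum_m2^mg_m\le\Theta$, where $\Theta\ge1$. Then there is a $C^\infty$ map $G:\mathbb R^q\to\mathbb R^d$, compactly supported in $(0,1)^q$, with*
$$\operatorname{rank}J_G\le1,\qquad\|J_G\|\le\lambda,\qquad[G]_s\le R.$$
*The set $G([0,1]^q)$ contains $2^{Mq}$ segments of length $\kappa h$ at mutual distance at least $\kappa h$, where $\kappa=c\,\Theta^{-s}\le1$.*

*Proof.* Put $w_m=g_m/(3\Theta)$. Define side lengths by $\ell_M=3w_M$ and $\ell_m=2\ell_{m+1}+2w_m$. Then $\ell_0\le3\sum_m2^mw_m\le1$.

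Start with one level-$0$ cube of side $\ell_0$ in $[0,1]^q$. The *core* of a level-$m$ cube is the concentric cube of side $\ell_m-2w_m$. For $m<M$, split each core into $2^q$ cubes of level $m+1$. Number the level-$M$ cubes, called *leaves*, from $0$ to $2^{Mq}-1$, so that the leaves below each cube form a dyadic block.

Define $z(i)\in\mathbb Z^d$ by dealing the binary digits of $i$ cyclically to the $d$ coordinates, starting with the least significant digit. This map is injective, satisfies $z(0)=0$, and sends each dyadic block of length $2^l$ to a set of diameter at most $C2^{l/d}$. For a cube $Q$ whose first leaf has number $i$, put $y_Q=2h\,z(i)$. If $Q$ has level $m\ge1$ and parent $\widehat Q$, then $|y_Q-y_{\widehat Q}|\le Ca_m$.

For each level-$m$ cube $Q$, choose a smooth function $\psi_Q$ that is compactly supported in the interior of $Q$ and equals $1$ near its core. For each leaf, also choose a smooth function $\chi_Q$ with range $[0,1]$, compactly supported in the interior of the core. We choose all these functions with derivatives of order $l$ bounded by $C_lw_m^{-l}$. Set
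$$G_0=\sum_{Q\text{ of level}\ge1}\psi_Q\,(y_Q-y_{\widehat Q})+\sum_{Q\text{ leaf}}\chi_Q\,h\,e_1.$$

At each point, at most one summand is not locally constant. Hence $\operatorname{rank}J_{G_0}\le1$ and
$$\|J_{G_0}\|\le C\max_m a_m/w_m\le C\Theta\lambda.$$
Each summand has seminorm at most $Ca_mw_m^{-s}\le C\Theta^sR$. If $s>1$, a difference of derivatives at two points involves at most two summands, so $[G_0]_s\le C\Theta^sR$. If $s=1$, the same inequality follows from the Jacobian bound.

On the core of a leaf $Q$, the sum telescopes to $y_Q+\chi_Qhe_1$, which traces a segment of length $h$. The starting points are distinct points of $2h\mathbb Z^d$, so these segments are at least $h$ apart. Take $G=\kappa G_0$. ∎

*Proof of the lower bound in Proposition 1.* Let $(j,h)$ attain the maximum in (1). Put $q=p-j+1$, $d=D-j+1>q$ and $\lambda=\lambda_j$. Let $\delta=\max\{h/\lambda_j,(h/R)^{1/s}\}\le1$, and choose $M$ with $2^M\le1/\delta<2^{M+1}$. Then $g_m\le\delta\,2^{(M-m)q/d}$, so
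$$\sum_m2^mg_m\le\sum_m2^{-(M-m)(1-q/d)}\le C.$$
Take $G$ from Lemma 4 and define
$$\mathcal E(\phi)=\big(\lambda_1\phi_1,\dots,\lambda_{j-1}\phi_{j-1},\,G(\phi_j,\dots,\phi_p)\big).\tag{10}$$
The singular values of its Jacobian are $\lambda_1,\dots,\lambda_{j-1}$, then $\|J_G\|\le\lambda_j$, then zeros. Its seminorm equals $[G]_s$ if $s>1$ and is at most $1$ if $s=1$. So $\mathcal E\in\mathcal F$.

The image contains at least
$$\prod_{i<j}\frac{\lambda_i}{\varepsilon}\cdot2^{Mq}\cdot\big(\lfloor h/\varepsilon\rfloor+1\big)\ \ge\ \max\{2,\ c\,\mathcal N(\varepsilon)\}\tag{11}$$
points at mutual distance at least $c\varepsilon$. A ball of radius $\varepsilon$ contains at most $C$ of them. ∎

## Appendix C. From covering numbers to information gain and regret

The spectral density of $k_{\mathcal D}$ is comparable to $(1+|\omega|^2)^{-\nu-D/2}$. Thus $\mathcal H$ is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm (Wendland, 2004, Chapter 10). Write $k_x=k_{\mathcal D}(x,\cdot)$.

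**Lemma 5.** *Let $\mathcal M$ be nonempty and compact, let $a,\varepsilon\in(0,1]$, and put $N_0=n\varepsilon^{2\nu}$. The following hold with constants that may also depend on $a$.*

1. *If $N(\mathcal M,u)\le N_0\varepsilon/(au)$ for all $u\in[\varepsilon,1]$, then $\gamma_n(\mathcal M)\le CN_0$ and $\mathrm{Reg}_n(\mathcal M)\le C\varepsilon^\nu$.*
2. *If $\mathcal M$ contains at least $\max\{2,aN_0\}$ points at mutual distance at least $a\varepsilon$, then $\gamma_n(\mathcal M)\ge cN_0$ and $\mathrm{Reg}_n(\mathcal M)\ge c\varepsilon^\nu$.*

*Proof. Local approximation.* Put $L=\lfloor\nu\rfloor$. On a cube of side $u\le1$, take a scaled copy of a fixed tensor grid of $(L+1)^D$ nodes $z$, with Lagrange polynomials $\ell_z$. These are bounded on the cube and reproduce polynomials of degree $L$. The interpolation error for $e^{i\langle\omega,x\rangle}$ is therefore at most $C\min(1,u|\omega|)^{L+1}$. Since $L+1>\nu$, every $x$ in the cube satisfies
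$$\Big\|k_x-\sum_z\ell_z(x)k_z\Big\|_{\mathcal H}^2\le C\int\frac{\min(1,u|\omega|)^{2L+2}}{|\omega|^{2\nu+D}}\,d\omega\le Cu^{2\nu}.\tag{12}$$

*Upper bound on the information gain.* Put $u_j=2^j\varepsilon$, and let $j_*$ be the last index with $u_{j_*}\le1$. For $0\le j\le j_*$, cover $\mathcal M$ by at most $C2^{-j}N_0$ cubes of side $u_j$. Let $V_j$ be the span of the $k_z$ over all nodes at scales $u_j,\dots,u_{j_*}$, and let $V_{j_*+1}=\{0\}$. Then $\dim V_j\le C2^{-j}N_0$. By (12) and the boundedness of the kernel, $\operatorname{dist}(k_x,V_j)\le Cu_j^\nu$ for all $x\in\mathcal M$ and $j\le j_*+1$.

The information gain of $x_1,\dots,x_n$ equals $\frac12\log\det(I+\Sigma)$, where $\Sigma=\sigma_{\rm obs}^{-2}\sum_tk_{x_t}\otimes k_{x_t}$. The compression of $\Sigma$ to $V_0^\perp$ has trace at most $CN_0$. Its compression to $V_j\ominus V_{j+1}$ has trace at most $C2^{2\nu j}N_0$. Fischer's determinant inequality and concavity of the logarithm give
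$$\log\det(I+\Sigma)\le CN_0+\sum_{j\ge0}C2^{-j}N_0\log\big(1+C2^{(2\nu+1)j}\big)\le CN_0.$$
Here we used that $d\mapsto d\log(1+x/d)$ is increasing.

*Upper bound on the regret.* Cover $\mathcal M$ by $K\le CN_0$ nonempty compact pieces $\mathcal M_i\subset\mathcal M$, each inside a cube of side $\varepsilon$. Let $\|U\|_{\mathcal H}\le1$. By (12), on each piece $U$ is within $C\varepsilon^\nu$ of a polynomial of degree at most $L$ in each variable.

The restrictions of these polynomials to $\mathcal M_i$ form a space of dimension at most $C$. Choose interpolation nodes in $\mathcal M_i$ that maximize the absolute determinant of a basis of this space. By Cramer's rule, the associated Lagrange functions are bounded by $1$ on $\mathcal M_i$. The interpolant $U_i$ of $U$ is therefore within $C\varepsilon^\nu$ of $U$ on $\mathcal M_i$. Averaging $m$ fresh observations at each node estimates $U_i$ with a uniform error $e_i$ satisfying $\mathbb Ee_i\le Cm^{-1/2}$.

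Now run median elimination. In round $l=0,1,\dots$, there remain $K_l=\lceil2^{-l}K\rceil$ pieces. Estimate each interpolant with $m_l=\lceil(3/2)^lm_0\rceil$ observations per node, and keep the $\lceil K_l/2\rceil$ pieces with the largest estimated maxima. In the first round with $K_l=1$, report a maximizer of the estimate.

Suppose that the remaining piece $i_*$ with the largest value of $\max_{\mathcal M_i}U_i$ is discarded. Then every survivor $i$ has a value within $e_{i_*}+e_i$ of it. So the best remaining value drops by at most $e_{i_*}+\frac2{K_l}\sum_ie_i$, which has conditional expectation at most $Cm_l^{-1/2}$. The last round loses at most $2e_i$. Summing over the rounds, the expected regret is at most $C(\varepsilon^\nu+m_0^{-1/2})$.

For an integer $m_0\ge1$, the procedure uses at most $C_1Km_0$ queries, where $C_1$ is a constant. Take $m_0=\lfloor n/(C_1K)\rfloor$. If $m_0\ge1$, then $m_0\ge c\varepsilon^{-2\nu}$, as required. Otherwise $\varepsilon\ge c$, and the bound is trivial because $U$ is bounded.

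*Lower bound on the information gain.* Let $x_i$ be the separated points. Fix a smooth function $\psi$ supported in the open ball of radius $\frac12$, with $0\le\psi\le\psi(0)=1$. Put $b_i(x)=\psi((x-x_i)/(a\varepsilon))$. These bumps have disjoint supports, so
$$\Big\|\sum_i\beta_ib_i\Big\|^2_{H^l}\le C\varepsilon^{D-2l}|\beta|^2$$
for each fixed integer $l\ge0$. Hölder's inequality for the Fourier transform extends this to real $l$. Hence
$$\Big\|\sum_i\beta_ib_i\Big\|_{\mathcal H}\le C\varepsilon^{-\nu}|\beta|.\tag{13}$$

Since $|\beta|^2=\langle\sum_i\beta_ib_i,\sum_i\beta_ik_{x_i}\rangle_{\mathcal H}$, the Gram matrix of the $x_i$ has least eigenvalue at least $c\varepsilon^{2\nu}$. Select $K=\lceil aN_0\rceil\le n$ of the points, and query each at least $\lfloor n/K\rfloor$ times. This gives
$$\gamma_n(\mathcal M)\ge\tfrac K2\log(1+cN_0/K)\ge cN_0.$$

*Lower bound on the regret.* Now use all $K\ge\max\{2,aN_0\}$ points. By (13), the objectives $\Delta b_i$ lie in the unit ball of $\mathcal H$ when $\Delta=c_0\varepsilon^\nu$ and $c_0$ is small. Fix an algorithm. Let $\mathbb P_i$ be its law under the objective $\Delta b_i$, and let $\mathbb P_0$ be its law under the zero objective.

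Let $n_i$ be the expected number of queries in $\operatorname{supp}b_i$ under $\mathbb P_0$. Then $\sum_in_i\le n$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le n_i\Delta^2/(2\sigma_{\rm obs}^2)$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\frac1K\sum_i\mathbb P_i(\widehat{\mathbf x}_n\in\operatorname{supp}b_i)\le\frac1K+\frac{\Delta}{2\sigma_{\rm obs}}\sqrt{\frac nK}\le\frac34$$
for small $c_0$. One of these objectives therefore gives expected regret at least $\Delta/4$. ∎

*Proof of Proposition 2.* For $u\in[\varepsilon_n,1]$, Proposition 1 gives
$$N(\mathcal M,u)\le C\mathcal N(u)\le C\mathcal N(\varepsilon_n)\,\varepsilon_n/u.$$
By (2), part 1 of Lemma 5 applies with $\varepsilon=\varepsilon_n$. For the lower bounds, apply part 2 to the points counted in (11). ∎

## Appendix D. Maps of low rank

*Proof of Proposition 3. Upper bounds.* Only $j\le r$ is admissible in (1), and $T_\varepsilon(j,h)=\varepsilon^{-j}h^{1-(p-j+1)/s}$. Maximizing over $h\in[\varepsilon,1]$ gives the exponent $\max\{j,\ j-1+(p-j+1)/s\}$, which is nondecreasing in $j$. So $\mathcal N(\varepsilon)=\varepsilon^{-\rho_0}$.

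Since $\operatorname{diam}\mathcal M\le\sqrt p$, we also have $N(\mathcal M,\varepsilon)\le C\varepsilon^{-D}$. Proposition 1 thus gives $N(\mathcal M,\varepsilon)\le C\varepsilon^{-\rho}$. As $\rho\ge1$, part 1 of Lemma 5 applies with $\varepsilon=n^{-1/(2\nu+\rho)}$.

*Lower bounds.* If $\rho=r$, a coordinate projection attains all three bounds, by part 2 of Lemma 5. Suppose that $\rho>r$. In Lemma 4, take $q=p-r+1$, $d=D-r+1$, $h=\varepsilon$ and $\lambda=R=1$. Let $M$ be the largest integer with $2^M\le\varepsilon^{-\min(1/s,\,d/q)}$.

Then $a_m\le1$, so $g_m=a_m^{1/s}$. The sequence $2^mg_m$ is geometric with ratio $2^{1-q/(ds)}$, and its first and last terms are at most $1$. The ratio equals $1$ only if $\rho_0=D$. We may therefore take $\Theta=C$ if $\rho_0\ne D$, and $\Theta=M+1$ in every case.

The image of (10), with $j=r$, contains at least
$$\varepsilon^{-(r-1)}2^{Mq}\ge c\,\varepsilon^{-\rho}$$
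points at mutual distance at least $c\Theta^{-s}\varepsilon$, and always at least two. With part 2 of Lemma 5, this proves sharpness up to constants when $\rho_0\ne D$.

*One fixed map.* Let $G_l$ be the map just constructed for $\varepsilon=2^{-l}$, $l\ge1$. Put $\tau_l=1/(2l^2)$. Since $\sum_l\tau_l<1$, there are disjoint cubes $x_l+\tau_l[0,1]^q$ in $[0,1]^q$. Define
$$G(x)=\sum_{l\ge1}\tau_l^{s+1}\,G_l\big((x-x_l)/\tau_l\big).$$
The $l$-th summand is compactly supported, and both its Jacobian norm and its seminorm are at most $\tau_l$. The series therefore converges in $C^1$ and in the Hölder norm of order $s$, with $[G]_s\le1$. At each point at most one summand has a nonzero Jacobian. Hence (10), with $j=r$, defines a map in $\mathcal F$.

For every $l$, its image contains $c2^{l\rho}$ points at mutual distance at least $c\,l^{-C}2^{-l}$. For all small $\varepsilon$, it thus contains at least $\varepsilon^{-\rho}/\log^C(1/\varepsilon)$ points at mutual distance at least $\varepsilon$. This proves the covering claim. The other two claims follow from part 2 of Lemma 5, with $\varepsilon=n^{-1/(2\nu+\rho)}(\log n)^{-C'}$ and $C'$ large enough. ∎
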